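# A Short Convergence Proof for Metropolis-Hastings in the Representation Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the convergence theorem of Rabusseau and Denis (2014) for their adaptive Metropolis-Hastings algorithm, which maximizes a tree series by exploring a vector space in which trees are represented. We first show that finitely many trees determine the target up to a small uniform error, and that the algorithm finds them. We then deduce the theorem from a one-step inequality for the distance to the target. The proof uses no ergodic theorem for Markov chains, adaptive or otherwise, and no continuity of the target. It holds under the original hypotheses and gives convergence in total variation.

**Keywords:** Tree series, Linear representation, Adaptive Metropolis-Hastings, Total variation

## 1. Introduction

A tree series assigns a real weight to every tree on a ranked alphabet, and a linear representation assigns to every tree a vector. The problem of finding a tree of maximal weight arises for instance in procedural modeling (Talton et al., 2011). To address it, Rabusseau and Denis (2014) extend the series to a simplex containing the vectors of all trees, and run a Metropolis-Hastings (MH) algorithm in this simplex. Each step uses the extension computed from the trees seen so far and generates one more tree, so the target changes during the run. Their main result (Theorem 4.3) is that the law of the current point converges to the normalized extension computed from all trees.

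The only earlier proof we know is the original one. It first studies the extension, obtaining optimal decompositions by linear programming and a limiting argument, then concavity, then continuity. It goes on to check four hypotheses of a general theorem on adaptive algorithms due to Fort et al. (2011), the last one through a uniform ergodicity theorem from Roberts and Rosenthal (2004).

We use none of these results. Writing $d_n$ for the total variation distance to the final target after $n$ steps, we prove directly that there are constants $\varepsilon, C>0$ such that, for every $\delta>0$,

$$d_{n+1}\le(1-\varepsilon)\,d_n+C\delta+o(1).$$

The obstacle to such an inequality is that the kernel used at step $n$ is random and correlated with the current point. We remove it by taking the supremum over all kernels that can occur once the trees of weight greater than $\delta$ have been found. This supremum is deterministic, and it inherits the two pointwise bounds that we need.

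Several ingredients are borrowed. The minorization of the kernels and the idea of reaching every tree through the trivial context come from Rabusseau and Denis (2014). Their argument passes from a positive probability of finding a tree to an almost sure statement, and Lemma 3.2 below supplies a uniform bound that justifies this step. Contraction under a minorization goes back to Doeblin and to Dobrushin (1956). Combining it with a one-step error is standard in perturbation theory (Mitrophanov, 2005), including for approximate acceptance probabilities (Alquier et al., 2016; Rudolf and Schweizer, 2018); Conrad et al. (2016) treat approximations refined during the run. The supremum of a family of kernels is the upper transition operator of imprecise Markov chains (de Cooman et al., 2009), for which contraction and perturbation bounds appear in Škulj and Hable (2013) and Škulj (2016).

Section 2 fixes the notation. In Section 3 we recall the extension and the algorithm, and prove the theorem. Section 4 contains two further consequences of the argument, and Section 5 concludes.

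## 2. Preliminaries

**Trees and Tree Series.** Background can be found in Berstel and Reutenauer (1982). Let $T_{\mathcal F}$ be the countable set of trees on a ranked alphabet $\mathcal F$. A *context* $c$ is a tree with one hole at a leaf, and $c[\tau]$ is the result of filling the hole with the tree $\tau$. For a tree $t$, let $C_{\mathcal F}(t)$ be the set of contexts $c$ such that $t=c[\tau]$ for some $\tau$. This set always contains the *trivial context* $c_0$, which consists of the hole alone.

A *tree series* is a map $T_{\mathcal F}\to\mathbb R$. If $\pi$ is a probability distribution on $T_{\mathcal F}$ with full support, $c^{-1}\pi$ denotes the distribution proportional to $\tau\mapsto\pi(c[\tau])$. In particular $c_0^{-1}\pi=\pi$. A *linear representation* provides a map $\mu$ from $T_{\mathcal F}$ to a finite-dimensional real vector space $V$. Its algebraic properties play no role here.

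**Total Variation.** For probability measures $\nu,\rho$ on the same space, write $\nu(h)=\int h\,\mathrm d\nu$ and

$$\|\nu-\rho\|_{TV}=\sup_A|\nu(A)-\rho(A)|=\sup_A\big(\nu(A)-\rho(A)\big),$$

where the second equality follows by taking complements. If a measurable function $h$ has values in $[b,b+\ell]$, then

$$\nu(h)-\rho(h)=\int_b^{b+\ell}\big(\nu(h>u)-\rho(h>u)\big)\,\mathrm du\le\ell\,\|\nu-\rho\|_{TV}.\tag{1}$$

## 3. Convergence in the Representation Space

We work in the setting of Rabusseau and Denis (2014). The series $\phi$ is non-negative with $0<\sum_t\phi(t)<\infty$, and $\mathcal X\subseteq V$ is a simplex whose interior contains $\mu(T_{\mathcal F})$. Rescaling $\phi$ affects neither the algorithm nor its normalized target, so we assume $\max\phi=1$. By summability, the set

$$R_\delta=\{t\in T_{\mathcal F}:\phi(t)>\delta\}$$

is finite for every $\delta>0$.

### 3.1. Approximating the Extension of $\phi$

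Let $T_{\mathcal S}$ contain one new symbol $s$ for each vertex of $\mathcal X$. Define $\mu(s)$ to be that vertex, and put $\phi(s)=0$.

**Definition 3.1.** *Let $T\subseteq T_{\mathcal F}$ and $x\in\mathcal X$. A* $T$-decomposition *of $x$ is a finitely supported probability vector $\alpha$ on $T\cup T_{\mathcal S}$ such that $\sum_t\alpha_t\mu(t)=x$. Its* score *is $\sum_t\alpha_t\phi(t)$. The supremum of these scores is denoted by $\widetilde\phi_T(x)$, and a decomposition attaining it is a* solution *for $\widetilde\phi_T(x)$. We write $\widetilde\phi=\widetilde\phi_{T_{\mathcal F}}$.*

Every point is a convex combination of the vertices, so $0\le\widetilde\phi_T\le1$. Clearly $\widetilde\phi_T$ increases with $T$.

For finite $T$, solutions exist by compactness. The set $\{\widetilde\phi_T\ge r\}$ is then a linear image of the compact set of probability vectors with score at least $r$, so $\widetilde\phi_T$ is measurable. So is $\widetilde\phi$, the supremum of these countably many functions.

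If $T$ contains a tree $t$ with $\phi(t)>0$, then $\widetilde\phi_T>0$ on the interior of $\mathcal X$, because each interior point has the form $\theta\mu(t)+(1-\theta)z$ with $\theta\in(0,1)$ and $z\in\mathcal X$. We may therefore define the probability measure $\hat\phi$ on $\mathcal X$ with density $\widetilde\phi/\int_{\mathcal X}\widetilde\phi$.

**Lemma 3.1.** *If $T\supseteq R_\delta$, then $\widetilde\phi_T\le\widetilde\phi\le\widetilde\phi_T+\delta$.*

*Proof.* Take a $T_{\mathcal F}$-decomposition $\alpha$ of $x$. For each tree $t\notin T$, distribute the mass $\alpha_t$ among the vertices according to the barycentric coordinates of $\mu(t)$. The result is a $T$-decomposition of $x$, and the score has decreased by $\sum_{t\notin T}\alpha_t\phi(t)\le\delta$. □

### 3.2. Generating Trees in the Representation Space

The algorithm has three parameters:

- a distribution $\pi$ on $T_{\mathcal F}$ with full support;
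- for each tree $t$, a distribution $q_t$ on $C_{\mathcal F}(t)$ with full support;
- a symmetric transition density $q$ on $\mathcal X$ with $m=\inf_{x,y}q(x,y)>0$.

For a decomposition $\alpha$ of positive score, let $p_\alpha$ be the restriction of $\alpha$ to $T_{\mathcal F}$, normalized to have mass one. Let

$$a_T(x,y)=\min\{1,\ \widetilde\phi_T(y)/\widetilde\phi_T(x)\},$$

with $a_T(x,y)=1$ when $\widetilde\phi_T(x)=0$.

**Algorithm 1** (Rabusseau and Denis, 2014). One step from the state $(X_n,T_n)$:

1. Sample a candidate $Y\sim q(X_n,\cdot)$.
2. Choose a solution $\alpha$ for $\widetilde\phi_{T_n}(Y)$, by any measurable rule.
3. Sample $t\sim p_\alpha$, then $c\sim q_t$, then $\tau\sim c^{-1}\pi$.
4. Set $T_{n+1}=T_n\cup\{c[\tau]\}$.
5. Set $X_{n+1}=Y$ with probability $a_{T_n}(X_n,Y)$, and $X_{n+1}=X_n$ otherwise.

The run starts from $X_1\in\mathcal X$ and $T_1=\{t_1\}$ with $\phi(t_1)>0$. This last condition is implicit in the original statement, since otherwise $\widetilde\phi_{T_1}$ vanishes identically and the first target is undefined. As $Y$ is almost surely an interior point, the condition also ensures that $p_\alpha$ is defined.

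We allow any law for $X_1$, and keep $t_1$ fixed until the last line of the proof of Theorem 3.1. Put

$$g=\widetilde\phi_{\{t_1\}},\qquad\kappa(A)=m\int_A g(y)\,\mathrm dy,\qquad\varepsilon=\kappa(\mathcal X).$$

Then $\widetilde\phi_T\ge g$ whenever $t_1\in T$, and $0<\varepsilon\le m\operatorname{vol}(\mathcal X)\le1$.

The probabilities $q_t(c_0)$ need not be bounded away from zero. To show that every tree is found nonetheless, we check that line 3 regularly selects $t$ from a fixed finite set.

**Lemma 3.2.** *There is $\beta\in(0,1)$ such that $\mathbb P(u\notin T_n)\le(1-\beta\pi(u))^{n-1}$ for every tree $u$ and every $n\ge1$.*

*Proof.* Let $R=R_{\varepsilon/2}$, which is finite and non-empty. Condition on the history of the run up to $(X_n,T_n)$. The solution chosen in line 2 satisfies

$$g(Y)\le\sum_t\alpha_t\phi(t)\le\sum_{t\in R}\alpha_t+\frac\varepsilon2\le p_\alpha(R)+\frac\varepsilon2.$$

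The conditional expectation of $g(Y)$ is at least $m\int_{\mathcal X} g=\varepsilon$. Hence line 3 selects $t\in R$ with probability at least $\varepsilon/2$, and it selects $c=c_0$ with probability at least

$$\beta=\frac\varepsilon2\min_{t\in R}q_t(c_0)>0.$$

Given $c=c_0$, the tree added in line 4 has law $\pi$. Thus $u\in T_{n+1}$ with probability at least $\beta\pi(u)$, whatever the history, and the claim follows by induction. □

### 3.3. Proof of Convergence

Let $\nu_n$ be the law of $X_n$, and let $d_n=\|\nu_n-\hat\phi\|_{TV}$. The following statement contains Theorem 4.3 of Rabusseau and Denis (2014).

**Theorem 3.1.** *For Algorithm 1, $d_n\to0$. In particular, $\mathbb E[f(X_n)]\to\hat\phi(f)$ for every bounded measurable function $f$.*

Given the history up to $(X_n,T_n)$, the law of $X_{n+1}$ is $P_{T_n}(X_n,\cdot)$, where

$$P_T(x,A)=\mathbb 1_A(x)+\int_{\mathcal X}q(x,y)\,a_T(x,y)\,\big(\mathbb 1_A(y)-\mathbb 1_A(x)\big)\,\mathrm dy.\tag{2}$$

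We omit the subscript of $P_T$ and $a_T$ when $T=T_{\mathcal F}$. We need three facts about these kernels.

**Lemma 3.3.** *Let $T\supseteq R_\delta\cup\{t_1\}$. For every $x\in\mathcal X$ and every measurable $A\subseteq\mathcal X$,*

*i)* $\kappa(A)\le P_T(x,A)\le\kappa(A)+1-\varepsilon$;

*ii)* $\widetilde\phi(x)P_T(x,A)\le\widetilde\phi(x)P(x,A)+\delta$;

*iii)* $\int_{\mathcal X}P(z,A)\,\hat\phi(\mathrm dz)=\hat\phi(A)$.

*Proof.* i) Since $g\le\widetilde\phi_T\le1$, we have $q(x,y)a_T(x,y)\ge m\,g(y)$. Counting only accepted moves gives $P_T(x,B)\ge\kappa(B)$ for every measurable $B$. Apply this to $A$ and to its complement.

ii) Let $w=\widetilde\phi_T(x)a_T(x,y)=\min\{\widetilde\phi_T(x),\widetilde\phi_T(y)\}$. By Lemma 3.1, both

$$\widetilde\phi(x)a_T(x,y)\qquad\text{and}\qquad\widetilde\phi(x)a(x,y)=\min\{\widetilde\phi(x),\widetilde\phi(y)\}$$

lie in $[w,w+\delta]$, so they differ by at most $\delta$. The claim follows from (2), since $|\mathbb 1_A(y)-\mathbb 1_A(x)|\le1$ and $\int_{\mathcal X} q(x,y)\,\mathrm dy=1$.

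iii) This is the usual detailed balance argument. Integrate (2) for $T=T_{\mathcal F}$ against $\widetilde\phi(x)\,\mathrm dx$. The double integral vanishes, because $\widetilde\phi(x)q(x,y)a(x,y)$ is integrable and symmetric in $(x,y)$, while $\mathbb 1_A(y)-\mathbb 1_A(x)$ is antisymmetric. □

*Proof of Theorem 3.1.* Fix $\delta>0$ and let $r_n=\mathbb P(R_\delta\not\subseteq T_n)$. Since $R_\delta$ is finite, Lemma 3.2 gives $r_n\to0$. For a measurable set $A$, define

$$h(x)=\sup\big\{P_T(x,A):\ T\text{ finite},\ R_\delta\cup\{t_1\}\subseteq T\subseteq T_{\mathcal F}\big\}.$$

The supremum is over a countable family, so $h$ is measurable. By Lemma 3.3 i), its values lie in an interval of length $1-\varepsilon$. By ii), we have $\widetilde\phi(x)h(x)\le\widetilde\phi(x)P(x,A)+\delta$. Integrating this and using iii) gives

$$\hat\phi(h)\le\hat\phi(A)+C\delta,\qquad\text{where }C=\operatorname{vol}(\mathcal X)\Big/\int_{\mathcal X}\widetilde\phi.$$

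On the event $R_\delta\subseteq T_n$ we have $P_{T_n}(X_n,A)\le h(X_n)$. Therefore, using (1) in the second line,

$$\begin{aligned}\nu_{n+1}(A)=\mathbb E\big[P_{T_n}(X_n,A)\big]&\le\nu_n(h)+r_n\\&\le\hat\phi(h)+(1-\varepsilon)d_n+r_n\\&\le\hat\phi(A)+C\delta+(1-\varepsilon)d_n+r_n.\end{aligned}$$

Taking the supremum over $A$ yields

$$d_{n+1}\le(1-\varepsilon)\,d_n+C\delta+r_n.\tag{3}$$

Since $d_n\le1$, it follows that $\limsup_n d_n\le C\delta/\varepsilon$. Neither $C$ nor $\varepsilon$ depends on $\delta$, so $d_n\to0$, and the statement about $f$ follows from (1). If $t_1$ is random, condition on its countably many values and apply dominated convergence. □

## 4. Further Consequences

Neither of the following observations is needed for Theorem 3.1.

**Non-Symmetric Proposals.** The truncated normal proposal suggested by Rabusseau and Denis (2014) is not exactly symmetric, because its normalizing constant depends on its center. Theorem 3.1 remains true for every transition density $q\ge m>0$, provided that line 5 uses the full Hastings ratio

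$$a_T(x,y)=\min\left\{1,\ \frac{\widetilde\phi_T(y)\,q(y,x)}{\widetilde\phi_T(x)\,q(x,y)}\right\}.$$

Only Lemma 3.3 needs to be checked again. We still have $q(x,y)a_T(x,y)\ge m\,g(y)$, which gives i). The quantity

$$w=\widetilde\phi_T(x)q(x,y)a_T(x,y)=\min\{\widetilde\phi_T(x)q(x,y),\ \widetilde\phi_T(y)q(y,x)\}$$

is symmetric, which for $T=T_{\mathcal F}$ gives iii). By Lemma 3.1, both $\widetilde\phi(x)q(x,y)a_T(x,y)$ and $\widetilde\phi(x)q(x,y)a(x,y)$ lie between $w$ and $w+\delta\,(q(x,y)+q(y,x))$. Hence ii) holds with the error $\delta\,(1+\int_{\mathcal X} q(y,x)\,\mathrm dy)$ in place of $\delta$. This error does not depend on $T$, and its integral over $x$ is $2\delta\operatorname{vol}(\mathcal X)$. So (3) holds with $2C$ in place of $C$.

**An Exponential Rate.** Suppose that $\mu(T_{\mathcal F})$ is at positive distance from the boundary of $\mathcal X$, as can always be arranged when choosing the simplex. Then there is a single $\theta\in(0,1)$ such that every tree $t$ satisfies $\mu(t)=\theta\mu(t_1)+(1-\theta)z_t$ for some $z_t\in\mathcal X$.

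Take $\delta=\theta\phi(t_1)$ and $T\supseteq R_\delta\cup\{t_1\}$. In the proof of Lemma 3.1, move a fraction $\theta$ of the mass of each tree $t\notin T$ to $t_1$, and move the rest to the vertices according to the barycentric coordinates of $z_t$. The score does not decrease, since $\phi(t)\le\theta\phi(t_1)$. Thus $\widetilde\phi_T=\widetilde\phi$, and by Lemma 3.2 the target almost surely stops changing after finitely many steps. Moreover $h=P(\cdot,A)$, so the term $C\delta$ disappears from (3). Since $r_n$ decays exponentially by Lemma 3.2, so does $d_n$.

## 5. Conclusion

We derived the convergence theorem of Rabusseau and Denis, in total variation, from the single inequality (3). The series entered the proof only through the finiteness of the sets $R_\delta$, so summability can be weakened to that condition. The constants are explicit, but they involve the probability that $\pi$ generates each heavy tree from scratch. A bound that also accounts for non-trivial contexts would be needed to explain the practical advantage of the representation space observed in the original experiments.
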